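# What the inexact log-exponential regularization method computes for analytic programs with vertical complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-exponential method replaces a mathematical program with vertical complementarity constraints (MPVCC) by smooth programs $NLP(t)$, which are solved up to a KKT tolerance $\varepsilon$. We ask how the resulting points are related to exact KKT points. For real analytic data, points in a fixed compact box and bounded multipliers, we prove that there is an $N$ with the following property. For small $t$ and $\varepsilon\le t^N$, every $\varepsilon$-KKT point lies within $\varepsilon^{1/N}$ of an exact KKT point of a program obtained from $NLP(t)$ by deleting exponential terms of size at most $\varepsilon^{1/N}$. No nondegeneracy is assumed. For $\varepsilon\le e^{-C/t}$ nothing is deleted, and we obtain a Hölder error bound with explicit dependence on $t$. It follows that, under MPVCC-MFCQ, limits of inexact KKT points are limits of exact ones for all analytic problems if and only if $t_k\ln\varepsilon_k\to-\infty$. The constant $C$ can be exponential in the dimension even for affine data, and for $C^\infty$ data no tolerance is sufficient. The proofs use truncations and automorphisms of the field of transseries.

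*2020 Mathematics Subject Classification.* Primary: 90C33, 90C31; Secondary: 03C64.

*Key words and phrases.* Vertical complementarity constraints, log-exponential regularization, inexact KKT points, backward error, Łojasiewicz inequality, transseries.

## 1. Introduction

An MPVCC is a problem of the form

$$
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \min\{F_{i1}(z),\dots,F_{il}(z)\}=0,\ \ i=1,\dots,m. \tag{1}
$$

Unless stated otherwise, $f,F_{ij}:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ are real analytic. The model is due to Scheel and Scholtes [16]. For $l=2$ it is a program with complementarity constraints (MPCC). The log-exponential method chooses $t>0$, forms the *weights* and the smoothed minima

$$
w_{ij}(z;t)=e^{-F_{ij}(z)/t},\qquad \phi_i(z;t)=-t\ln\sum_{j=1}^l w_{ij}(z;t),
$$

and solves

$$
NLP(t):\qquad \min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \phi_i(z;t)=0,\ \ i=1,\dots,m .
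$$

The limits of exact KKT points as $t\searrow0$ were studied in [11, 18] for MPCC and in [19] for MPVCC. A solver, however, returns only $\varepsilon$-KKT points. Kanzow and Schwartz [9] showed that this weakens the convergence theory of several MPCC relaxations. Pang, Xu and Lv [15] proved that the log-exponential method retains C-stationary limits under MPVCC-MFCQ, however slowly $\varepsilon_k$ tends to zero. Stationarity of inexact limits under weaker constraint qualifications is treated in [1] and, for a smoothed augmented Lagrangian method, in [17]. For the Scholtes regularization, Lämmel and Shikhman [10] match exact KKT points with C-stationary points under nondegeneracy assumptions.

The results on inexactness identify a *class* of stationary points that contains the limits. They do not say whether the inexact method finds the *same points* as the exact one, and in general it does not. In Example 1 the exact method converges to the unique global minimizer, while $e^{-c/t}$-KKT points converge to a point that is not even M-stationary. We therefore ask two questions. Of which problem is an $\varepsilon$-KKT point nearly an exact solution? How small must $\varepsilon$ be for that problem to be $NLP(t)$ itself? To our knowledge, neither has been considered.

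Known error bounds do not settle them. For fixed $t$, the Łojasiewicz inequality gives a Hölder error bound [13], but with no control of the constants as $t\searrow0$. Treating $t$ as a variable destroys analyticity at $t=0$. The family remains definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, but the general estimates for exponential structures [8, 12] involve towers $\exp\exp\cdots\exp(1/t)$ of unspecified height. For smooth definable data, tolerances beyond a single exponential can really be needed (Example 3).

We answer both questions for analytic data, on a compact box and under a growth bound on the multipliers.

* Below a polynomial tolerance $t^N$, the only effect of inexactness, up to an error $\varepsilon^{1/N}$, is to delete the smallest weights (Theorem 3.2).
* Below $e^{-C/t}$ no weight is deleted, and a Hölder error bound holds with a fixed exponent and a single-exponential constant (Corollary 1).
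* This scale is sharp over the class of analytic problems (Theorem 4.1). For the parameter updates of [15, Algorithm 2], it singles out the reduction factor $2/3$ for $t_k$ (Corollary 2).
* The same scale bounds the gaps between exact KKT values and the conditioning of nondegenerate KKT systems (Theorem 4.2 and Corollary 4).

The main proof expands a hypothetical counterexample as a transseries in $1/t$ and discards its very small terms. The model theory that permits this is due to van den Dries, Macintyre and Marker [5, 6, 7], who used truncation to answer a question of Hardy. Residue maps of convex valuations in o-minimal fields are studied in [4]. We use the fact that truncation at a suitable scale respects $e^{-F/t}$ or replaces it by zero, although it does not respect the exponential function in general.

Section 2 collects definitions and the required facts on transseries. Section 3 proves the backward error theorem, and Section 4 applies it to the choice of tolerances. Section 5 tests the assumptions on examples, and Section 6 concludes.

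Throughout, $\|\cdot\|$ is the maximum norm, $Q\subset\mathbb R^n$ is a fixed compact box, and $R=\max_{i,j}\max_Q|F_{ij}|$. The box only localizes the discussion and is not a constraint. The distance to the empty set is $+\infty$.

## 2. Preliminaries

Write $y=(\lambda,\mu,\delta)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^m$ and $L=f+\lambda^Tg+\mu^Th-\sum_i\delta_i\phi_i$. We have

$$
\nabla\phi_i=\sum_j\nu_{ij}\nabla F_{ij},\qquad \nu_{ij}=\frac{w_{ij}}{w_{i1}+\dots+w_{il}} .
$$

**Definition 2.1.** [9, 15] Let $\varepsilon\ge0$. We call $(z,y)$ an *$\varepsilon$-KKT pair* of $NLP(t)$, and $z$ an *$\varepsilon$-KKT point*, if for all indices

$$
\|\nabla_zL\|\le\varepsilon,\quad g_i(z)\le\varepsilon,\quad \lambda_i\ge-\varepsilon,\quad |\lambda_ig_i(z)|\le\varepsilon,\quad |h_i(z)|\le\varepsilon,\quad |\phi_i(z;t)|\le\varepsilon. \tag{2}
$$

The least such $\varepsilon$ is denoted by $\operatorname{res}_t(z,y)$. For $\varepsilon=0$ we speak of *exact* KKT pairs and points.

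**Definition 2.2.** [15, 16] Let $z^*$ be feasible for (1). Consider the equation

$$
a\nabla f(z^*)+\sum_i\lambda_i\nabla g_i(z^*)+\sum_i\mu_i\nabla h_i(z^*)-\sum_{i,j}\Gamma_{ij}\nabla F_{ij}(z^*)=0,
$$

where $\lambda\ge0$, $\lambda_ig_i(z^*)=0$ and $\Gamma_{ij}F_{ij}(z^*)=0$.

(i) *MPVCC-MFCQ* holds at $z^*$ if the only solution with $a=0$ is $(\lambda,\mu,\Gamma)=0$.

(ii) The point $z^*$ is *C-stationary* if there is a solution with $a=1$ and $\Gamma_{ij}\Gamma_{ij'}\ge0$ for all $i,j,j'$. It is *M-stationary* if, in addition, no row of $\Gamma$ has two negative entries.

The next lemma is contained in the proof of [15, Theorem 3.2].

**Lemma 2.3.** *Let $t_k,\varepsilon_k\to0$, let $(z^k,y^k)$ be $\varepsilon_k$-KKT pairs of $NLP(t_k)$, and let $z^k\to z^*$. Then $z^*$ is feasible for (1). If MPVCC-MFCQ holds at $z^*$, then $\{y^k\}$ is bounded.*

**Proof.** Feasibility follows from $0\le\min_jF_{ij}-\phi_i\le t\ln l$. Suppose that, along a subsequence, $\|y^k\|\to\infty$, $y^k/\|y^k\|\to(\bar\lambda,\bar\mu,\bar\delta)$ and $\nu_{ij}(z^k;t_k)\to\bar\nu_{ij}$. Then $\sum_j\bar\nu_{ij}=1$, and $\bar\nu_{ij}=0$ whenever $F_{ij}(z^*)>0$. Dividing (2) by $\|y^k\|$ yields a nonzero solution with $a=0$ in Definition 2.2, namely $(\bar\lambda,\bar\mu,(\bar\delta_i\bar\nu_{ij}))$. This is a contradiction. $\square$

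We now introduce the programs that the inexact method will be shown to solve.

**Definition 2.4.** A *pattern* is a set $J$ of pairs $(i,j)$ that contains at least one pair for each $i$. The *pruned program* $NLP_J(t)$ is $NLP(t)$ with $\phi_i$ replaced by

$$
\phi_i^J(z;t)=-t\ln\sum_{j:\,(i,j)\in J}w_{ij}(z;t).
$$

The structure $\mathbb R_{\mathrm{an,exp}}$ is the ordered real field together with $\exp$ and the restrictions of analytic functions to compact boxes. A set is *definable* if it is described by a first-order formula in these operations, with parameters. The structure is o-minimal [5, 8]: every definable subset of the line is a finite union of points and intervals. For the standard consequences, such as cell decomposition and monotonicity, see [3].

Let $\mathbb T$ be the ordered field of logarithmic-exponential series, or *transseries*. We use the following facts from [6, 7]; see also [2, Appendix A].

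**(T1)** There is an ordered multiplicative group $\mathfrak M\subset\mathbb T$ of positive *monomials*, containing an element $x$ larger than every real number. Each $a\in\mathbb T$ is a formal series $\sum_{\mathfrak m\in\mathfrak M}a_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support. The sign of $a$ is that of its leading coefficient. The field $\mathbb T$ is a directed union of full Hahn series fields over subgroups of $\mathfrak M$. In particular, deleting terms of a transseries, or changing its nonzero coefficients, gives a transseries.

**(T2)** Write $a=a^\uparrow+a^\circ+a^\downarrow$, where $a^\circ\in\mathbb R$, and $a^\uparrow$ and $a^\downarrow$ collect the monomials $>1$ and $<1$. Then $e^{a^\uparrow}$ is a monomial, and

$$
e^a=e^{a^\uparrow}\,e^{a^\circ}\sum_{k\ge0}\frac{(a^\downarrow)^k}{k!}.
$$

**(T3)** Let $u$ be analytic near a compact box $B$, and let $B(\mathbb T)$ be the set defined over $\mathbb T$ by the inequalities of $B$. For $z=z^\circ+z^\downarrow\in B(\mathbb T)$,

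$$
u(z)=\sum_\alpha \frac{\partial^\alpha u(z^\circ)}{\alpha!}(z^\downarrow)^\alpha .
$$

**(T4)** With these operations, $\mathbb T$ is an elementary extension of $\mathbb R_{\mathrm{an,exp}}$. Thus a first-order statement with real parameters holds in $\mathbb R$ if and only if it holds in $\mathbb T$, and $\mathbb T$ is o-minimal.

The sums in (T2) and (T3) are formal, and each monomial occurs in only finitely many summands. Hence they commute with any map that multiplies each coefficient $a_{\mathfrak m}$ by a real number depending only on $\mathfrak m$.

**Lemma 2.5.** *For a first-order property $P(t)$ with real parameters, the following are equivalent:*

(i) *$P(t)$ holds for some sequence of real $t\searrow0$;*

(ii) *$P(t)$ holds for all small real $t>0$;*

(iii) *$P(1/x)$ holds in $\mathbb T$.*

**Proof.** By o-minimality, either $P$ or its negation holds on a real interval $(0,t_0)$. By (T4) the same is true in $\mathbb T$, and $0<1/x<t_0$. $\square$

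## 3. A backward error theorem for the log-exponential regularization

Fix $\eta\in\mathbb T$ with $0<\eta\le1/x$, and put

$$
\mathcal O=\{a\in\mathbb T: |a|\le\eta^{-k}\text{ for some }k\in\mathbb N\},\qquad
\mathfrak o=\{a\in\mathbb T: |a|\le\eta^{k}\text{ for all }k\in\mathbb N\}.
$$

Then $\mathcal O$ is a convex subring containing $\mathbb R$ and $x$, and $\mathfrak o$ is a convex ideal of $\mathcal O$. The set

$$
\mathfrak G=\mathfrak M\cap(\mathcal O\setminus\mathfrak o)
$$

is a convex subgroup of $\mathfrak M$ containing $x$. For $a\in\mathcal O$ define the *truncation*

$$
\pi(a)=\sum_{\mathfrak m\in\mathfrak G}a_{\mathfrak m}\mathfrak m .
$$

On vectors, $\pi$ acts componentwise.

**Lemma 3.1.** *The truncation has the following properties.*

(i) *It is a ring homomorphism $\mathcal O\to\mathcal O$ with kernel $\mathfrak o$. It fixes $\mathbb R$ and $x$, preserves weak inequalities, and satisfies $a-\pi(a)\in\mathfrak o$.*

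(ii) *If $u$ is analytic near $Q$ and $z\in Q(\mathbb T)$, then $\pi(z)\in Q(\mathbb T)$ and $\pi(u(z))=u(\pi(z))$.*

(iii) *Let $a\in\mathcal O$ and $e^a\in\mathcal O$. If $e^a\notin\mathfrak o$, then $\pi(e^a)=e^{\pi(a)}$. If $e^a\in\mathfrak o$, then $e^{\pi(a)}\in\mathfrak o$.*

**Proof.** (i) The modulus of a nonzero transseries agrees with its leading monomial up to a factor bounded above and below by positive reals. Since $1/\eta$ exceeds every real number, the series belongs to $\mathcal O$, respectively $\mathfrak o$, exactly when its leading monomial does. Hence $\mathcal O$ is the direct sum of the ideal $\mathfrak o$ and the subring of series supported in $\mathfrak G$, and $\pi$ is the projection onto that subring. If $\pi(a)\neq0$, then $\pi(a)$ and $a$ have the same leading term. So $a\ge0$ implies $\pi(a)\ge0$.

(ii) By (i), $\pi$ preserves the inequalities defining $Q(\mathbb T)$. Moreover, $\pi(z)=z^\circ+\pi(z^\downarrow)$. Apply $\pi$ termwise to the series in (T3).

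(iii) The monomials of $a^\uparrow$ exceed $1$ and lie in $\mathcal O$, so they lie in $\mathfrak G$. Hence $\pi(a)=a^\uparrow+a^\circ+\pi(a^\downarrow)$. With $U=e^{a^\circ}\sum_k(a^\downarrow)^k/k!$, fact (T2) gives

$$
e^a=e^{a^\uparrow}U,\qquad e^{\pi(a)}=e^{a^\uparrow}\pi(U).
$$

Both series have leading monomial $e^{a^\uparrow}$. If $e^a\notin\mathfrak o$, this monomial lies in $\mathfrak G$ and is fixed by $\pi$, so $\pi(e^a)=e^{\pi(a)}$. Otherwise it lies in $\mathfrak o$, and so does $e^{\pi(a)}$. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let the data of (1) be real analytic, and let $Q$ be a compact box. There is an integer $N\ge2$ with the following property. Let $0<t\le1/N$, and let $(z,y)$ be an $\varepsilon$-KKT pair of $NLP(t)$ with*

$$
0<\varepsilon\le t^N,\qquad z\in Q,\qquad \|y\|\le\varepsilon^{-1/N}. \tag{3}
$$

*Then there is a threshold $\theta\in[\varepsilon,\varepsilon^{1/N}]$ such that*

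$$
J=\{(i,j): w_{ij}(z;t)>\theta\}
$$

*is a pattern, and $NLP_J(t)$ has an exact KKT pair $(\hat z,\hat y)$ with*

$$
\hat z\in Q,\qquad \|(\hat z,\hat y)-(z,y)\|\le\varepsilon^{1/N},\qquad w_{ij}(\hat z;t)\le\varepsilon^{1/N}\ \text{ for }(i,j)\notin J. \tag{4}
$$

Since $\varepsilon^{-1/N}\ge1/t$, bounded multipliers satisfy (3) for small $t$. No constraint qualification is assumed, and the KKT points need not be isolated.

**Proof.** For real $N\ge1$, call $t\in(0,1)$ *$N$-bad* if some $\varepsilon$-KKT pair of $NLP(t)$ satisfies (3) but admits no $\theta$ and $(\hat z,\hat y)$ as in the theorem. There are finitely many patterns, and $\varepsilon^{1/N}=\exp(N^{-1}\ln\varepsilon)$. So this is a first-order property of $(N,t)$. As $N$ grows, (3) becomes stronger and the conclusion becomes weaker. Hence an $N'$-bad $t$ is $N$-bad for every $N\in[1,N']$.

Assume that the theorem is false. Then for each integer $N$ there are arbitrarily small $N$-bad $t$. By Lemma 2.5, the element $1/x$ is $N$-bad in $\mathbb T$ for every positive integer $N$.

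The set of all $N\in\mathbb T$ for which $1/x$ is $N$-bad is a finite union of points and intervals. One of these intervals contains infinitely many positive integers. Its right endpoint is $+\infty$ or exceeds every integer, so the interval contains an element $N$ that exceeds every integer. Fix this $N$, put $t=1/x$, and choose $\varepsilon,z,y$ over $\mathbb T$ witnessing that $t$ is $N$-bad.

Apply Lemma 3.1 with $\eta=\varepsilon^{1/N}$. This is allowed because $\eta\le t$ by (3). Since $N$ exceeds every integer, $\varepsilon=\eta^N\in\mathfrak o$. Also, $\|y\|\le1/\eta$, so the components of $y$ lie in $\mathcal O$. Define

$$
(\hat z,\hat y)=\pi(z,y).
$$

Then $\hat z\in Q(\mathbb T)$. The components of $(\hat z,\hat y)-(z,y)$ lie in $\mathfrak o$, so their moduli are at most $\eta$.

Next we identify the pattern. Write $w_{ij}=w_{ij}(z;t)$ and $s_i=\sum_jw_{ij}$. From (2),

$$
|\ln s_i|=x|\phi_i(z;t)|\le x\varepsilon\in\mathfrak o .
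$$

As $|e^a-1|\le2|a|$ for $|a|\le1$, we get $s_i-1\in\mathfrak o$. Therefore $w_{ij}$ and $1/s_i$ belong to $\mathcal O$, and $\pi(s_i)=\pi(1/s_i)=1$. Put

$$
J=\{(i,j):w_{ij}\notin\mathfrak o\},\qquad \theta=\max\big(\{\varepsilon\}\cup\{w_{ij}:(i,j)\notin J\}\big).
$$

Since $s_i\notin\mathfrak o$, the set $J$ is a pattern. Since $\theta\in\mathfrak o$, we have $\varepsilon\le\theta\le\eta$ and $J=\{(i,j):w_{ij}>\theta\}$.

The element $-xF_{ij}(z)$ lies in $\mathcal O$, and by Lemma 3.1(i) and (ii) its truncation is $-xF_{ij}(\hat z)$. Lemma 3.1(iii) now gives

$$
\pi(w_{ij})=w_{ij}(\hat z;t)\ \text{ for }(i,j)\in J,\qquad
\pi(w_{ij})=0,\ \ w_{ij}(\hat z;t)\in\mathfrak o\ \text{ for }(i,j)\notin J .
$$

In particular, the last condition in (4) holds.

It remains to verify the KKT conditions. The identity $\pi(s_i)=1$ reads $\sum_{j:(i,j)\in J}w_{ij}(\hat z;t)=1$, that is, $\phi_i^J(\hat z;t)=0$. Furthermore,

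$$
\pi\big(\nabla\phi_i(z;t)\big)=\sum_j\pi(1/s_i)\,\pi(w_{ij})\,\nabla F_{ij}(\hat z)=\nabla\phi_i^J(\hat z;t).
$$

Apply $\pi$ to the first five groups of inequalities in (2), writing each absolute value as two weak inequalities. Since $\pi(\varepsilon)=0$, we obtain

$$
\nabla f(\hat z)+\sum_i\hat\lambda_i\nabla g_i(\hat z)+\sum_i\hat\mu_i\nabla h_i(\hat z)-\sum_i\hat\delta_i\nabla\phi^J_i(\hat z;t)=0,
$$

$$
g(\hat z)\le0,\qquad \hat\lambda\ge0,\qquad \hat\lambda_ig_i(\hat z)=0,\qquad h(\hat z)=0 .
$$

Thus $(\hat z,\hat y)$ is an exact KKT pair of $NLP_J(t)$ satisfying (4). This contradicts the choice of $\varepsilon,z,y$. $\square$

**Remark 1.** The theorem has an elementary converse. Let $(\hat z,\hat y)$ be an exact KKT pair of $NLP_J(t)$ with $\hat z\in Q$, and suppose that its deleted weights are at most a real number $\eta$. Put $K=\max_{i,j}\max_Q\|\nabla F_{ij}\|$. The full sum of the weights in row $i$ is $1+\sigma_i$ with $0\le\sigma_i\le l\eta$. Hence $|\phi_i|\le tl\eta$ and $\|\nabla\phi_i-\nabla\phi_i^J\|\le2Kl\eta$, so

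$$
\operatorname{res}_t(\hat z,\hat y)\le l\eta\max\{t,\,2mK\|\hat y\|\}.
$$

For bounded multipliers, pruning therefore describes the inexact KKT points in both directions, up to a power of the tolerance.

Let $\mathcal K(t)$ be the set of exact KKT pairs $(z,y)$ of $NLP(t)$ with $z\in Q$.

**Corollary 1.** *Let $N$ be as in Theorem 3.2, let $C=N(R+1)$, and let $0<t\le1/N$. If $0<\varepsilon\le e^{-C/t}$, then every $\varepsilon$-KKT pair $(z,y)$ of $NLP(t)$ with $z\in Q$ and $\|y\|\le\varepsilon^{-1/N}$ lies within $\varepsilon^{1/N}$ of $\mathcal K(t)$. Consequently, for all $z\in Q$ and $\|y\|\le1/t$,*

$$
\min\big\{1,\ \operatorname{dist}\big((z,y),\mathcal K(t)\big)\big\}\le e^{(R+1)/t}\,\operatorname{res}_t(z,y)^{1/N}. \tag{5}
$$

**Proof.** We have $\varepsilon^{1/N}\le e^{-(R+1)/t}\le t$, so Theorem 3.2 applies. Every weight at $z$ is at least $e^{-R/t}>\varepsilon^{1/N}$, so $J$ contains all pairs. This proves the first assertion, and also (5) when $\operatorname{res}_t(z,y)\le e^{-C/t}$. For larger residuals the right-hand side of (5) exceeds $1$. $\square$

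The following example shows that a tolerance $e^{-c/t}$ with a fixed $c$ does not suffice for all problems.

**Example 1.** For $c>1$, consider

$$
\begin{aligned}
\min\quad&(z_1+z_2)(2z_4^3-1)+z_3-z_4^3\\
\text{s.t.}\quad& z_1+z_2\le\tfrac12,\quad z_4\le1,\quad -z_4\le1,\\
&\min\{z_1,z_2\}=0,\quad \min\{z_3,z_4+c\}=0 .
\end{aligned}
$$

The feasible set is compact, and the active gradients are linearly independent at each of its points. On it, $z_3=0$ and $f=z_4^3(2s-1)-s\ge s-1$, where $s=z_1+z_2\in[0,\frac12]$. Hence $(0,0,0,1)$ is the unique global minimizer.

Let $t\le1/3$. At a feasible point of $NLP(t)$, the equation $\nabla_zL=0$ reads

$$
2z_4^3-1+\lambda_1=\delta_1w_{11}=\delta_1w_{12},\qquad 1=\delta_2w_{21},
$$

$$
3z_4^2\big(2(z_1+z_2)-1\big)+\lambda_2-\lambda_3=\delta_2w_{22}.
$$

At an exact KKT pair we get successively $\delta_2>0$, $\lambda_2>0$, $z_4=1$, $\delta_1>0$ and $w_{11}=w_{12}=\frac12$. So $NLP(t)$ has exactly one KKT point,

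$$
\big(t\ln2,\ t\ln2,\ -t\ln(1-e^{-(c+1)/t}),\ 1\big),
$$

and it converges to the global minimizer.

On the other hand, take

$$
z(t)=\big(t\ln2,\ t\ln2,\ -t\ln(1-e^{-c/t}),\ 0\big),\qquad \lambda=0,\qquad \delta=(-2,1).
$$

This point is feasible for $NLP(t)$, and $\nabla_zL=(0,0,e^{-c/t},-e^{-c/t})$. So $z(t)$ is an $e^{-c/t}$-KKT point. It converges to the origin, whose unique multipliers satisfy $\Gamma_{11}=\Gamma_{12}=-1$. The origin is C-stationary but not M-stationary.

In accordance with Theorem 3.2, the nearby point $(t\ln2,t\ln2,0,0)$ is an exact KKT point of the program in which $w_{22}$ is deleted.

## 4. The choice of tolerances

We first determine the parameter sequences for which inexactness creates no new limit points.

**Theorem 4.1.** *For positive sequences $t_k\searrow0$ and $\varepsilon_k\searrow0$, the following are equivalent.*

(i) *$t_k\ln\varepsilon_k\to-\infty$.*

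(ii) *The following holds for every MPVCC with real analytic data and every infinite set $\mathcal S\subseteq\mathbb N$. If $\varepsilon_k$-KKT points $z^k$ of $NLP(t_k)$, $k\in\mathcal S$, converge to a point $z^*$ at which MPVCC-MFCQ holds, then for large $k\in\mathcal S$ there are exact KKT points $\hat z^k$ of $NLP(t_k)$ with $\hat z^k\to z^*$.*

**Proof.** Assume (i), and choose a box $Q$ with $z^*$ in its interior. By Lemma 2.3 the multipliers are bounded. For large $k$ we have $\varepsilon_k\le e^{-C/t_k}$, so Corollary 1 provides $\hat z^k$ with $\|\hat z^k-z^k\|\le\varepsilon_k^{1/N}$.

If (i) fails, there are $c>1$ and an infinite set $\mathcal S$ such that $t_k\le1/3$ and $\varepsilon_k\ge e^{-c/t_k}$ for $k\in\mathcal S$. The points $z(t_k)$ of Example 1 then violate (ii). $\square$

Algorithm 2 of [15] multiplies $t_k$ by a fixed factor $\zeta\in(0,1)$. Once the barrier parameter and the reciprocal of the penalty parameter are small, it raises both to the power $3/2$ in each outer iteration, and its tolerance is a fixed multiple of the larger one. This gives the schedule in the next statement.

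**Corollary 2.** *Let $t_k=t_0\zeta^k$ and $\varepsilon_k=\kappa\,b^{(3/2)^k}$, where $t_0,\kappa>0$ and $\zeta,b\in(0,1)$. Then statement (ii) of Theorem 4.1 holds if and only if $\zeta>2/3$.*

**Proof.** We have $t_k\ln\varepsilon_k=t_0\zeta^k\ln\kappa-t_0\ln(1/b)\,(3\zeta/2)^k$. $\square$

The negative part of Corollary 2 concerns what the tolerance certifies. It makes no claim about the iterates of a particular inner solver.

Condition (i) also gives a criterion for convergence of the whole sequence. It applies even if (1) has a continuum of C-stationary points.

**Corollary 3.** *Let the data be real analytic, and let MPVCC-MFCQ hold at all feasible points of (1) in $Q$. Suppose that $NLP(t)$ has finitely many KKT points in $Q$ for each small $t$. If $t_k\searrow0$ and $t_k\ln\varepsilon_k\to-\infty$, then every sequence of $\varepsilon_k$-KKT points $z^k\in Q$ of $NLP(t_k)$ has finitely many accumulation points. It converges if $\|z^{k+1}-z^k\|\to0$.*

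**Proof.** The multipliers are bounded by Lemma 2.3 and the compactness of $Q$. By Corollary 1, the distance from $z^k$ to the exact KKT points of $NLP(t_k)$ in $Q$ tends to zero. By cell decomposition, for small $t$ these points lie on finitely many bounded definable curves parametrized by $t$. Each curve has a limit as $t\searrow0$, which proves the first claim. If the steps tend to zero, the set of accumulation points is connected, and hence is a single point. $\square$

We next ask what accuracy is needed to tell exact KKT points apart. Truncation does not preserve strict inequalities, so a second argument is required.

Call a family $(X_t)_{0<t<1}$ of subsets of $\mathbb R$ *restricted* if it is defined by one first-order formula built from real constants, field operations, the order, analytic functions restricted to compact boxes, the parameter $t$, and the function

$$
E_t(u)=e^{u/t}\ \text{ for }|u|\le R,\qquad E_t(u)=0\ \text{ otherwise}.
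$$

Arbitrary quantifiers are allowed, except over $t$. Feasibility for $NLP(t)$ in $Q$ can be expressed in this way, because $\phi_i=0$ means $\sum_jE_t(-F_{ij}(z))=1$. The same is true of the derivatives of the $\phi_i$ and of the KKT conditions.

**Theorem 4.2.** *For every restricted family $(X_t)$ there are $C',t_0>0$ such that, for $0<t<t_0$, every nonzero boundary point $b$ of $X_t$ satisfies $e^{-C'/t}\le|b|\le e^{C'/t}$.*

**Proof.** Let $X\subseteq\mathbb T$ be the set defined by the formula at $t=1/x$. Its boundary is finite by o-minimality. Form $\mathfrak G$ as in Section 3, with $\eta=e^{-x}$. Suppose that some nonzero boundary point $b$ has a leading monomial $\mathfrak d\notin\mathfrak G$.

By convexity, no nontrivial power of $\mathfrak d$ lies in $\mathfrak G$. Thus $\mathfrak g\mathfrak d^k\mapsto2^k$ is a well-defined homomorphism on the group generated by $\mathfrak G$ and $\mathfrak d$. Since the multiplicative group $(0,\infty)$ is divisible, this map extends to a homomorphism $\chi:\mathfrak M\to(0,\infty)$. Consider the standard rescaling of series

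$$
\sigma\Big(\sum a_{\mathfrak m}\mathfrak m\Big)=\sum\chi(\mathfrak m)a_{\mathfrak m}\mathfrak m .
$$

By (T1), $\sigma$ is an automorphism of the ordered field $\mathbb T$ that fixes $\mathbb R$ and $x$. By (T3), it commutes with all restricted analytic functions.

It also commutes with $E_{1/x}$. Indeed, let $|u|\le R$ and $a=xu$. The monomials of $a^\uparrow$ lie between $1$ and $x$, so $\sigma(a^\uparrow)=a^\uparrow$. Since $|a^\uparrow|\le(R+1)x$, the monomial $e^{a^\uparrow}$ lies in $\mathfrak G$ and is fixed as well. Now (T2) gives $\sigma(e^a)=e^{\sigma(a)}=e^{x\sigma(u)}$.

Thus $\sigma$ preserves every symbol of the formula. It maps $X$ onto itself and permutes the finitely many boundary points of $X$. But the elements $\sigma^k(b)$, $k\in\mathbb N$, have the distinct leading coefficients $2^kb_{\mathfrak d}$. This is a contradiction.

Hence there is an integer $C'$ with $e^{-C'x}\le|b|\le e^{C'x}$ for all nonzero boundary points $b$ of $X$. Lemma 2.5 transfers this statement to all small real $t$. $\square$

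**Corollary 4.** *For real analytic data there are $C',t_0>0$ such that the following hold for $0<t<t_0$.*

(i) *The function $f$ takes finitely many values at the KKT points of $NLP(t)$ in $Q$, and any two distinct values differ by at least $e^{-C'/t}$.*

(ii) *Every isolated point of the set of KKT points in $Q$ has distance at least $e^{-C'/t}$ from the other points of this set.*

(iii) *Let $(z,y)\in\mathcal K(t)$, let $A=\{i:g_i(z)=0\}$, and let $D$ be the Jacobian of $(\nabla_zL,g_A,h,\phi)$ with respect to $(z,\lambda_A,\mu,\delta)$. If $D$ is nonsingular, then $\|D^{-1}\|\le e^{C'/t}$.*

**Proof.** For fixed $t$, decompose the set of KKT points in $Q$ into finitely many connected $C^1$ cells on which the active set is constant. A tangent vector to a cell is orthogonal to the gradients of all active constraints, and hence to $\nabla f$. So $f$ is constant on each cell, and the set of differences of KKT values is finite.

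A discrete definable set is finite. Hence there are finitely many isolated points in (ii). By the inverse function theorem, there are also finitely many pairs in (iii) for each $A$.

The differences in (i), the distances in (ii) and the norms in (iii) thus form restricted families of finite sets. A finite set equals its boundary, so Theorem 4.2 applies. $\square$

## 5. Examples

One might expect the tolerance to be governed by the smallest weight, so that $C$ is a moderate multiple of $R$. The next example adapts the familiar device of repeated squaring to show that this fails even for affine data.

**Example 2.** For $r\ge1$, consider the problem in the $r+3$ variables $s,b,a_0,\dots,a_r$:

$$
\begin{aligned}
\min\quad&a_r\\
\text{s.t.}\quad&1\le s\le2,\qquad \min\{b,b\}=0,\qquad \min\{a_0,s\}=0,\\
&\min\{b+a_i+a_{i-1},\ b+a_i-a_{i-1}\}=0,\quad i=1,\dots,r.
\end{aligned}
$$

On $Q=[-2,2]^{r+3}$ we have $R=6$ for every $r$. Let $t\le1$. The feasible set of $NLP(t)$ is a curve parametrized by $s\in[1,2]$, namely $b=t\ln2$ and $a_i=t\alpha_i$ with

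$$
\alpha_0=-\ln(1-e^{-s/t}),\qquad \alpha_i=\ln\cosh\alpha_{i-1}.
$$

Along this curve the objective $\psi(s)=a_r$ satisfies

$$
\psi'(s)=-\frac{e^{-s/t}}{1-e^{-s/t}}\prod_{i=0}^{r-1}\tanh\alpha_i<0 .
$$

The Jacobian of the equality constraints with respect to $(b,a_0,\dots,a_r)$ is triangular. Its entries have modulus at most $1$, and its diagonal entries are at least $\frac12$. So there is a unique $\delta$, bounded independently of $t$, for which the corresponding components of $\nabla_zL$ vanish. For $\lambda=0$ the remaining component is $\psi'(s)$. In particular, the only exact KKT point has $s=2$.

Now take $s=1$ and put $\tau=e^{-1/t}$. From $\alpha_0\le2\tau$ and $\alpha_i\le\alpha_{i-1}^2/2$ we get $\alpha_i\le2\tau^{2^i}$. Hence

$$
|\psi'(1)|\le2^{r+1}e^{-2^r/t}.
$$

The feasible point with $s=1$ is therefore a $2^{r+1}e^{-2^r/t}$-KKT point with bounded multipliers, at distance at least $1$ from the only exact KKT point. Any constant $C$ for which the first assertion of Corollary 1 holds must satisfy $C\ge2^r$.

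The last example shows that $N$ must depend on the problem and that analyticity cannot be replaced by smoothness.

**Example 3.** Let $\gamma\in C^\infty(\mathbb R)$ be positive on $(0,\infty)$, and consider

$$
\min\ z_1+z_2+\gamma(z_1)z_3\quad\text{s.t.}\quad \min\{z_1,z_2\}=0 .
$$

MPVCC-MFCQ holds at every feasible point. Feasible points of $NLP(t)$ have $z_1>0$, so $\partial L/\partial z_3=\gamma(z_1)>0$, and there is no exact KKT point.

The pruned programs do not help. If $w_{12}$ is deleted, then $\partial L/\partial z_2=1$. If $w_{11}$ is deleted and is smaller than $1$, then again $z_1>0$.

However, $(t\ln2,t\ln2,0)$ with $\delta=2$ is a $\gamma(t\ln2)$-KKT pair. We draw three conclusions.

(a) For $\gamma(s)=s^r$ and a box around the origin, Theorem 3.2 requires $N>r$.

(b) Given any sequences $t_k\searrow0$ and $\varepsilon_k>0$, we can arrange $\gamma(t_k\ln2)\le\varepsilon_k$ for all $k$. To do so, sum a locally finite smooth partition of unity on $(0,\infty)$ with sufficiently small positive coefficients, and extend by zero. Thus no choice of tolerances gives statement (ii) of Theorem 4.1 for all $C^\infty$ data.

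(c) The function $\gamma(s)=\exp(-e^{1/s})$, extended by zero for $s\le0$, is smooth and definable in $\mathbb R_{\mathrm{an,exp}}$. It gives a doubly exponentially small residual. So Corollary 1 is not a consequence of o-minimality alone.

## 6. Conclusion

For analytic data, on a compact box and with bounded multipliers, an inexact KKT point of the log-exponential regularization with $\varepsilon\le t^N$ is close to an exact KKT point of a pruned program. Pruning can create limit points that the exact method does not have. It is excluded once the subproblem is solved to $C/t$ digits, for a constant $C$ depending on the problem, and this order cannot be improved in general. Since such accuracy is out of reach in fixed precision when $t$ is small, the pruned programs are the natural description of what the method computes.

The proofs give no explicit value of $N$. For polynomial data and boxes with rational coefficients, the assertion of Theorem 3.2 for a given $N$ is a sentence about the real exponential field. By [14], a valid $N$ can then be computed if Schanuel's conjecture holds. An unconditional bound in terms of the degree and the dimension remains open, and by Example 2 any such bound for $C$ must be at least exponential in the dimension.
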